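# Optimal Deterministic Iterative Methods for the Multiple-Sets Split Feasibility Problem and Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many projections a deterministic method needs in order to satisfy each of $m$ convex constraints to accuracy $\varepsilon$. Suppose that the constraint functions are $G$-Lipschitz and that a solution lies within distance $R$ of the initial point, and put $\kappa=GR/\varepsilon$. In an infinite-dimensional Hilbert space, for $m\ge2$ and $\kappa\ge8$, the answer is $\Theta(m\kappa+\kappa^2)$ with subgradient half-spaces and $\Theta(m\kappa)$ with exact projections. Simultaneous half-space methods need $\Omega(m\kappa^2)$. The upper bounds come from a self-adaptive rule for choosing the next constraint. They do not require consistency, and they hold for minimizing any known convex, nondecreasing, translation-equivariant function of the $m$ violations. They are sharp for every symmetric function of this kind. For split problems, $O(\kappa)$ applications of the operator and its adjoint suffice if a bound on its norm is known. For consistent problems, a variant attains the half-space bound without knowing any problem constant. All bounds count oracle calls, not arithmetic operations.

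**Keywords** Multiple-sets split feasibility problem · Self-adaptive control · Relaxed projection · Convex minimax problem · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C47 · 90C60 · 47J25

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a point that lies in $t$ convex sets and whose image under a bounded linear operator $A$ lies in $r$ further convex sets. Building on [2–4], Wen, Peng and Tang [5] proposed four methods that do not use $\|A\|$. The first $t$ sets are treated either cyclically or simultaneously, and the projections are either exact or relaxed to subgradient half-spaces. They studied weak convergence, and in their experiments the cyclic methods needed far fewer iterations. This raises two questions. How much can be gained from the order in which the $m=t+r$ sets are consulted? How much is lost by relaxing the projections?

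Let $\kappa=GR/\varepsilon$ be as in the abstract. The subgradient method reaches accuracy $\varepsilon$ with $O(m\kappa^2)$ evaluations of individual constraints. The standard bounds for cyclic incremental methods have the same order [6,7]. Gradient sliding [8] reduces the number of operator applications to $O(\kappa)$, but it does not reduce the number of subgradients.

Better bounds are known for randomized methods. For the maximum of $m$ functions, Carmon et al. [9] proved the lower bound $\Omega(m\kappa^{2/3}+\kappa^2)$, and Asi et al. [10] attained it up to logarithms by sampling. Carmon and Hausler [11] extended this approach to group and $f$-divergence robust objectives. With proximal oracles, Woodworth and Srebro [12] showed that the deterministic complexity of minimizing an average is $\Theta(m\kappa)$. For a maximum, Nesterov's smoothing [13] then gives $O(m\kappa\sqrt{\log m})$. To our knowledge, no dimension-free deterministic bound better than $O(m\kappa^2)$ has been published for enforcing all constraints from subgradients alone.

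We show that $O(m\kappa+\kappa^2)$ subgradient evaluations suffice, and that $O(m\kappa)$ exact projections suffice. In infinite dimensions both orders are optimal among deterministic methods. Thus up to $\kappa$ constraints can be handled at the cost of one, within a constant factor. With more than $\kappa$ constraints, half-spaces are as good as exact projections. The upper bounds hold for every aggregator of the violations in the sense of Definition 2.1. In particular, they apply to

$$\min_x\ \max_{p\in\mathcal P}\ \sum_{i=1}^m p_if_i(x)$$

for Lipschitz convex $f_i$ and any known closed set $\mathcal P$ of probability vectors, with constants independent of $\mathcal P$ and $m$.

The difficulty is that the constraints which matter are not known in advance, and finding the most violated one costs $m$ evaluations. Our method keeps one old sample of each constraint and assigns weights from these samples. It refreshes a sample once that sample has carried a fixed amount of weight or has grown too old. A correction vector for each constraint keeps the time averages of the $m$ sequences of sample points close together. Convexity then transfers the information to a single point.

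Section 2 contains definitions and four lemmas. Section 3 presents the method and its error bound, and Sect. 4 applies it to the MSSFP. Section 5 gives examples showing that the bounds are sharp, and Sect. 6 concludes.

## 2 Preliminaries

All Hilbert spaces are real. We write $\mathbb B(x,R)$ for a closed ball, $P_C$ for the projection onto a nonempty closed convex set $C$, and $d(\cdot,C)$ for the distance to $C$. The projection onto the unit ball is $\Pi$, and $\mathbf 1=(1,\dots,1)$. The MSSFP is to find

$$x\in\bigcap_{i=1}^tC_i\quad\text{such that}\quad Ax\in\bigcap_{j=1}^rQ_j,\tag{1}$$

where $C_i\subseteq H_1$ and $Q_j\subseteq H_2$ are nonempty, closed and convex. Its solution set is denoted by $\Omega$.

**Definition 2.1** An *aggregator* is a convex function $h:\mathbb R^m\to\mathbb R$ that is nondecreasing in each variable and satisfies $h(\tau+c\mathbf 1)=h(\tau)+c$ for all $\tau$ and $c$. It is *symmetric* if it is invariant under permutations of the variables.

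Up to sign, these are the convex risk measures of [14]. Examples are the maximum, weighted means, the mean of the $k$ largest entries, and $\max_{p\in\mathcal P}\langle p,\tau\rangle$. Monotonicity and the translation identity imply that every subgradient of $h$ is a probability vector.

**Definition 2.2** Let $f:H\to\mathbb R$ be convex and continuous.

(i) A *relaxed call* at $y$ returns $f(y)$ and some $g\in\partial f(y)$.

(ii) An *exact call* at $(u,\gamma)$, where $\gamma\ge0$, returns $y$, $f(y)$ and $g\in\partial f(y)$ such that $y+\gamma g=u$.

A relaxed call supplies the data of one half-space in a relaxed projection method. An exact call is a proximal step. For $f=d(\cdot,C)$ it costs one projection: take $g=0$ if $u\in C$, and otherwise

$$g=\frac{u-P_Cu}{\max\{d(u,C),\gamma\}}.\tag{2}$$

Then $y=u-\gamma g$ and $f(y)=(d(u,C)-\gamma)_+$.

The first lemma produces the weights of the constraints.

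**Lemma 2.1** *Let $h$ be an aggregator, $\ell,\lambda\in\mathbb R^m$ and $\beta,M>0$. There exist $p,\theta\in\mathbb R^m$ such that*

$$p\in\partial h\big(\ell+\beta(\lambda-\theta)\big),\qquad\theta_i=\min\{Mp_i,1\}\quad(1\le i\le m).\tag{3}$$

*Proof* Minimize the strongly convex function $h(\ell+\beta(\lambda-\theta))+\frac{\beta}{2M}\|\theta\|^2$ over $\theta\le\mathbf 1$. The optimality condition gives $p\in\partial h(\ell+\beta(\lambda-\theta))$ such that $Mp_i\ge\theta_i$, with equality whenever $\theta_i<1$. □

The second lemma will control the error made in predicting how much weight a sample carries.

**Lemma 2.2** *Let $I$ be an interval of length $\sigma\le1$, let $\lambda\in[0,1]$, and let $\rho\ge0$ be a step function on $I$ with $\mu:=\int_I\rho\le1$. Put $\theta=\min\{\rho,1\}$ and $\lambda_+=\lambda+\int_I(\theta-\lambda)$. Then $\lambda_+\in[0,1]$ and*

$$\int_I\rho\,(\lambda-\theta)\le\frac{\lambda^2-\lambda_+^2}{2}-\frac38\,\chi\,(\mu-\lambda)^2,$$

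*where $\chi=1$ if $\sigma=1$ or $\mu=1$, and $\chi=0$ otherwise.*

*Proof* We have $\lambda_+=(1-\sigma)\lambda+\int_I\theta\in[0,1]$. Let $J=\int_I(\rho-\lambda)(\theta-\lambda)$. The integrand is at least $(\theta-\lambda)^2$, so $J\ge(\lambda_+-\lambda)^2$ by the Cauchy–Schwarz inequality. Hence

$$\int_I\rho\,(\lambda-\theta)=-J+\frac{(\lambda_+-\lambda)^2}2+\frac{\lambda^2-\lambda_+^2}2\le-\frac J2+\frac{\lambda^2-\lambda_+^2}2 .$$

This settles the case $\chi=0$. Now put $\alpha=\mu-\lambda$. Pointwise,

$$(\rho-\lambda)(\theta-\lambda)\ge\alpha(\rho-\lambda)-\alpha^2/4 .$$

Indeed, where $\rho\le1$ the difference of the two sides is a square, and where $\rho>1$ we use $\alpha\le1-\lambda$. Integration gives $J\ge\frac34\alpha^2+\alpha\lambda(1-\sigma)$. The last term vanishes if $\sigma=1$ and is nonnegative if $\mu=1$. □

The third lemma is the known estimate for gradient steps with predictions; see Rakhlin and Sridharan [15].

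**Lemma 2.3** *Let $\beta>0$, $\hat v_1=0$, $v_n=\Pi(\hat v_n+\hat u_n/\beta)$ and $\hat v_{n+1}=\Pi(\hat v_n+u_n/\beta)$ for $1\le n\le N$. Then*

$$\Big\|\sum_nu_n\Big\|\le\sum_n\langle v_n,u_n\rangle+\frac\beta2+\frac1{2\beta}\sum_n\|u_n-\hat u_n\|^2 .$$

*Proof* Let $\|v\|\le1$. The variational inequality of the projection and Young's inequality give

$$\begin{aligned}
\langle u_n,v-\hat v_{n+1}\rangle&\le\tfrac\beta2\big(\|v-\hat v_n\|^2-\|v-\hat v_{n+1}\|^2-\|\hat v_{n+1}-\hat v_n\|^2\big),\\
\langle\hat u_n,\hat v_{n+1}-v_n\rangle&\le\tfrac\beta2\big(\|\hat v_{n+1}-\hat v_n\|^2-\|\hat v_{n+1}-v_n\|^2\big),\\
\langle u_n-\hat u_n,\hat v_{n+1}-v_n\rangle&\le\tfrac1{2\beta}\|u_n-\hat u_n\|^2+\tfrac\beta2\|\hat v_{n+1}-v_n\|^2 .
\end{aligned}$$

Add these inequalities, sum over $n$, and maximize over $v$. □

Finally we describe how the iterate moves. Fix a closed convex set $X\subseteq H$, a point $x_0\in X$ and $\eta>0$. We keep an iterate $x$, an anchor $a$ and a threshold $\delta$, with $x=a=x_0$ initially. The process runs for $K$ *periods*, and each period opens by setting $\delta=0$. To *push* a vector $b$ means the following.

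1. Compute $x'=P_X(x-\eta b)$ and $d=\|x'-a\|$.
2. If $d\le\delta$, replace $x$ by $x'$. Otherwise *merge*: replace both $x$ and $a$ by $(x'+a)/2$, and set $\delta=2d$.

After finitely many pushes, the period closes by replacing both $x$ and $a$ by their midpoint. Averaging with a lagging anchor also occurs in the Lookahead method [16]. Here the doubling threshold is used to control the diameter of each period.

The *base point* $\xi$ of a push is the value of $x$ just before it, and we call such a push *explicit*. When $X=H$ we may instead declare a push *implicit* and take $\xi=x'$. Let $E_k$ be the diameter of the set of all values of $x$ and $x'$ in periods $k$ and $k+1$, using period $K$ alone if $k=K$. Put $S=\sum_{k=1}^KE_k^2$.

**Lemma 2.4** *For any pushes and every $z\in X\cap\mathbb B(x_0,1)$,*

$$\sum_{\text{pushes}}\langle b,\xi-z\rangle\le\frac1\eta+\frac\eta2\sum_{\text{explicit pushes}}\|b\|^2-\frac S{360\,\eta}.$$

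*Proof* Let $D_k$ be the largest $d$ causing a merge in period $k$, with $D_k=0$ if there is none and $D_{K+1}=0$. Within a period, each such $d$ exceeds twice the previous one. A merge moves the anchor by $d/2$, so the merges of period $k$ move it by at most $D_k$ in total. Each value of $x$ or $x'$ is within $2D_k$ of the current anchor.

All these points therefore lie within $3D_k$ of the initial point of the period, and so does the closing midpoint. This midpoint is the initial point of the next period. Hence

$$E_k\le\max\{6D_k+3D_{k+1},\,6D_{k+1}\}.$$

It follows that $E_k^2\le45(D_k^2+D_{k+1}^2)$ and $S\le90\sum_kD_k^2$.

The nonnegative quantity $W=\|x-z\|^2+\|a-z\|^2$ is initially at most $2$. Passing from $x$ to $x'$ increases $W$ by at most $-2\eta\langle b,\xi-z\rangle+\eta^2\|b\|^2$. For an implicit push the last term can be omitted. A merge decreases $W$ by $d^2/2$, and closing a period does not increase it. Thus

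$$2\eta\sum\langle b,\xi-z\rangle+\frac12\sum_kD_k^2\le2+\eta^2\sum_{\text{explicit}}\|b\|^2 .$$

Divide by $2\eta$ and use the bound on $S$. □

## 3 An Iteration Method with Self-Adaptive Control

Let $f_1,\dots,f_m:H\to\mathbb R$ be convex and continuous, and put $F=(f_1,\dots,f_m)$. Let $h$ be a known aggregator and $B$ a bounded linear operator from $H$ to a Hilbert space. We consider

$$\Phi(x)=h(F(x))+\|Bx\|.$$

The second term will represent the coupling in (1). We make two assumptions.

(*A1*) $X\subseteq H$ is closed and convex, $x_0\in X$, and $P_X$ is available. When exact calls are used, $X=H$.

(*A2*) $\|B\|\le G$, and all subgradients of the $f_i$ at points of $X$ have norm at most $G$.

The method will compete with all points of $X\cap\mathbb B(x_0,R)$. We state it for $G=R=1$. The general case reduces to this one by using the data $f_i(R\,\cdot)/(GR)$, $h(GR\,\cdot)/(GR)$, $B/G$, $X/R$ and $x_0/R$.

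**Algorithm 3.1** Fix an integer $K\ge1$, and put $\eta=1/75$ and $\beta=36$. Let $M=m$ in the exact version and $M=\max\{m,K\}$ in the relaxed version.

A clock $s$ starts at $0$. Each index $i$ has a correction $w_i\in H$ and a predicted load $\lambda_i$, both initially zero. It may also hold a *sample* $(y_i,g_i)$, which has an age $\sigma_i$ and a load $\mu_i$. Initially there are no samples, and $\hat v_1=0$.

For $k=1,\dots,K$, open period $k$, denote the current iterate by $a^k$, and put $v_k=\Pi(\hat v_k+Ba^k/\beta)$. Repeat Steps 1–3 while $s<k$.

*Step 1 (new samples).* Treat in turn each index $i$ that has no sample.

- In the relaxed version, call $f_i$ at $y_i=x$ to obtain $g_i$.
- In the exact version, call $f_i$ at $(x-\gamma w_i,\gamma)$, where $\gamma=\eta\lambda_i/M$, to obtain $y_i$ and $g_i$.

In either case, push $\frac{\lambda_i}M(g_i+w_i)$ and set $\sigma_i=\mu_i=0$ before treating the next index.

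*Step 2 (weights).* Put

$$\ell_i=f_i(y_i)+\langle w_i,y_i-x\rangle\quad(1\le i\le m),$$

and choose $p,\theta$ satisfying (3). Let $\Delta$ be the largest number such that

$$\Delta\le1/K,\qquad s+\Delta\le k,\qquad\sigma_i+\Delta\le1,\qquad\mu_i+Mp_i\Delta\le1\quad(1\le i\le m).$$

Record the current $x,\ell,p,\theta,\lambda,y_i,w_i$ and $v=v_k$ as the values on $[s,s+\Delta)$ of step functions with the same names. Push

$$\Delta\Big(B^*v_k-\sum_ip_iw_i\Big).$$

Increase $s$ and every $\sigma_i$ by $\Delta$, and increase every $\mu_i$ by $Mp_i\Delta$.

*Step 3 (expired samples).* Treat in turn each $i$ with $\sigma_i=1$ or $\mu_i=1$, and every $i$ if $s=K$. Push $\frac{\mu_i-\lambda_i}M(g_i+w_i)$. With $I$ denoting the lifetime of the sample, set

$$w_i\leftarrow\Pi\Big(w_i+\frac1\beta\int_I(y_i-x)\Big),\qquad\lambda_i\leftarrow\lambda_i+\int_I(\theta_i-\lambda_i),$$

and discard the sample.

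Once $s=k$, close the period and put $\hat v_{k+1}=\Pi\big(\hat v_k+\frac1\beta B\int_{k-1}^kx\big)$. After period $K$, return

$$\bar x=\frac1K\int_0^Kx .$$

All integrals refer to the recorded step functions, so they are finite sums.

**Theorem 3.1** *Assume (A1) and (A2). Algorithm 3.1 returns $\bar x\in X$ such that*

$$\Phi(\bar x)\le\Phi(z)+\frac{161\,GR}K\qquad\text{for all }z\in X\cap\mathbb B(x_0,R).\tag{4}$$

*The exact version makes at most $2mK$ calls. The relaxed version makes at most $2K\max\{m,K\}$ calls. Both use $2K$ applications of $B$ and $K$ applications of $B^*$.*

*Proof* We may take $G=R=1$. Throughout, $\|w_i\|\le1$ and $\mu_i\in[0,1]$, and Lemma 2.2 gives $\lambda_i\in[0,1]$. Integrals without limits are over $[0,K]$.

*(a) Number of calls.* Fix $i$ and consider its samples created in period $k$. All but the last expire before time $k$. They therefore expire with age less than $1$, and hence with load $1$. Since $\sum_ip_i=1$, the total load assigned in one period is $M$. So at most

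$$m+M\le2M\tag{5}$$

samples are created in each period. This gives the stated numbers of calls. Each pass through Steps 1–3 advances the clock by $1/K$, ends a period, or discards a sample, so the algorithm terminates.

A sample created in period $k$ expires before time $k+1$. Its point $y_i$ is a value of $x$ in the relaxed version and a value of $x'$ in the exact version. Hence $y_i$ is within $E_k$ of every value taken by $x$ during the life of the sample, including the value just before its push in Step 3.

For each sample, let $\alpha=\mu_i-\lambda_i$ be its final load minus its predicted load. Define

$$\Lambda=\frac1M\sum_{\text{samples}}\alpha^2 .$$

*(b) Transfer to the output.* Fix $i$. For each of its samples put $u=\int_I(y_i-x)$. Its samples created in period $k$ have ages at most $1$, and these ages sum to at most $2$. Therefore $\sum\|u\|^2\le2S$. Lemma 2.3 with zero predictions gives

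$$\Big\|\int(y_i-x)\Big\|\le\int\langle w_i,y_i-x\rangle+\frac\beta2+\frac S\beta .$$

Let $\bar y_i=\frac1K\int y_i$. Since $f_i$ has a subgradient of norm at most $1$ at $\bar x$, Jensen's inequality yields

$$Kf_i(\bar x)\le Kf_i(\bar y_i)+K\|\bar y_i-\bar x\|\le\int\ell_i+\frac\beta2+\frac S\beta .$$

Put $\tau=\ell+\beta(\lambda-\theta)$. The updates of $\lambda_i$ telescope, so $\int(\theta_i-\lambda_i)\le1$. Thus

$$Kf_i(\bar x)\le\int\tau_i+\frac{3\beta}2+\frac S\beta .$$

The error term is the same for every $i$. We may therefore use the three properties of $h$, followed by $p\in\partial h(\tau)$, to obtain

$$\begin{aligned}
Kh(F(\bar x))&\le\int h(\tau)+\frac{3\beta}2+\frac S\beta\\
&\le Kh(F(z))+\int\langle p,\tau-F(z)\rangle+\frac{3\beta}2+\frac S\beta .
\end{aligned}$$

Next apply Lemma 2.3 with $u_k=B\int_{k-1}^kx$ and $\hat u_k=Ba^k$. Since $\|u_k-\hat u_k\|\le E_k$ and $\|v_k\|\le1$,

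$$K\|B\bar x\|\le K\|Bz\|+\int\langle B^*v,x-z\rangle+\frac\beta2+\frac S{2\beta}.$$

Define

$$T=\int\big(\langle p,\ell-F(z)\rangle+\langle B^*v,x-z\rangle\big).$$

Adding the last two estimates gives

$$K\big(\Phi(\bar x)-\Phi(z)\big)\le T+\beta\int\langle p,\lambda-\theta\rangle+2\beta+\frac{3S}{2\beta}.\tag{6}$$

*(c) Estimate of $T$.* In the exact version, declare the pushes of Step 1 implicit. All other pushes are explicit. In both versions, the push that accompanies a new sample then has base point $y_i$.

Let $\mathcal S=\sum\langle b,\xi-z\rangle$, summed over all pushes. Consider a sample created in period $k$, and let $y'$ be the base point of its push in Step 3. Its two pushes contribute

$$\frac{\mu_i}M\langle g_i+w_i,y_i-z\rangle+\frac\alpha M\langle g_i+w_i,y'-y_i\rangle$$

to $\mathcal S$. We have $\mu_i/M=\int_Ip_i$, $g_i\in\partial f_i(y_i)$ and $\|g_i+w_i\|\le2$. The contribution is therefore at least

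$$\int_Ip_i\big(f_i(y_i)-f_i(z)+\langle w_i,y_i-z\rangle\big)-\frac{2|\alpha|E_k}M .$$

The pushes of Step 2 contribute $\int\langle B^*v-\sum_ip_iw_i,\,x-z\rangle$. The sum of all these integrals is exactly $T$. Using $2|\alpha|E_k\le\frac\beta3\alpha^2+\frac3\beta E_k^2$ and (5), we find

$$T\le\mathcal S+\frac\beta3\Lambda+\frac{6S}\beta .$$

It remains to bound the squared norms of the explicit pushes.

- Those of Step 1 occur only in the relaxed version, where $M\ge K$. They total at most $2MK\cdot4/M^2\le8$.
- Those of Step 2 total at most $4\sum\Delta^2\le4$.
- Those of Step 3 total at most $4\sum\alpha^2/M^2\le4\Lambda$.

Lemma 2.4 now gives

$$T\le\frac1\eta+6\eta+\Big(\frac\beta3+2\eta\Big)\Lambda+\Big(\frac6\beta-\frac1{360\eta}\Big)S .\tag{7}$$

*(d) Prediction errors.* Apply Lemma 2.2 to each sample, with $\rho=Mp_i$. For fixed $i$, the terms $\lambda^2-\lambda_+^2$ have a nonpositive sum, because $\lambda_i$ starts at $0$. Only the $m$ samples discarded at time $K$ can have $\chi=0$, and they contribute at most $m/M\le1$ to $\Lambda$. Hence

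$$\beta\int\langle p,\lambda-\theta\rangle\le-\frac{3\beta}8(\Lambda-1).\tag{8}$$

Substituting (7) and (8) into (6), we arrive at

$$K\big(\Phi(\bar x)-\Phi(z)\big)\le\frac1\eta+6\eta+\frac{19\beta}8+\Big(2\eta-\frac\beta{24}\Big)\Lambda+\Big(\frac{15}{2\beta}-\frac1{360\eta}\Big)S .$$

For $\eta=1/75$ and $\beta=36$, the coefficient of $\Lambda$ is negative and that of $S$ is zero. The remaining terms add up to $160.58$. This proves (4). □

*Remark 3.1* The bound on subgradients was used only for the returned vectors $g_i$ and for one subgradient of each $f_i$ at $\bar x$. It can therefore be checked during a run, with $m$ additional calls.

*Remark 3.2* The factor $\sqrt{\log m}$ in [13] comes from regularizing the whole weight vector by its entropy. Rule (3) stabilizes only the truncated weights $\min\{Mp_i,1\}$, which costs only a constant. This is enough because the sample of a heavily weighted constraint is discarded exactly when its load reaches $1$, however its weight fluctuates.

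## 4 Exact and Relaxed Iteration Methods for Solving the MSSFP

In this section $m=t+r$ and $h$ is an aggregator on $\mathbb R^m$. We first treat exact projections. Consistency is not assumed.

**Theorem 4.1** *Let $R>0$, an integer $K\ge1$ and a positive number $L\ge\|A\|$ be given. Put*

$$V(x)=\Big(d(x,C_1),\dots,d(x,C_t),\tfrac1Ld(Ax,Q_1),\dots,\tfrac1Ld(Ax,Q_r)\Big).$$

*With at most $2mK$ projections onto individual sets and $3K+1$ applications of $A$ or $A^*$, one can deterministically find $\bar x$ such that*

$$h(V(\bar x))\le h(V(z))+\frac{322R}K\qquad\text{for all }z\in\mathbb B(x_0,R).$$

*Proof* On $X=H=H_1\times H_2$, define

$$f_i(x,y)=d(x,C_i),\qquad f_{t+j}(x,y)=d(y,Q_j/L),\qquad B(x,y)=Ax/L-y .$$

By (2), each exact call costs one projection. Assumption (A2) holds with the constant $\sqrt2$. Start at $(x_0,Ax_0/L)$. The point $(z,Az/L)$ is within $\sqrt2R$ of this start, and $\Phi(z,Az/L)=h(V(z))$.

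For the output $(\bar x,\bar y)$ we have, coordinatewise,

$$V(\bar x)\le F(\bar x,\bar y)+\|B(\bar x,\bar y)\|\mathbf 1 .\tag{9}$$

Hence $h(V(\bar x))\le\Phi(\bar x,\bar y)$, and Theorem 3.1 gives the result. □

Second, as in the relaxed methods of [3,5], let $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$. The functions $c_i,q_j$ are convex and continuous, and are accessible only through relaxed calls.

**Theorem 4.2** *Let $G,R>0$, an integer $K\ge1$ and a positive number $L\ge\|A\|$ be given. Suppose that $\partial c_i$ is bounded by $G$ on $\mathbb B(x_0,R)$ and that $\partial q_j$ is bounded by $G/L$ on $\mathbb B(Ax_0,LR)$, for all $i,j$. Put*

$$V(x)=\big(c_1(x),\dots,c_t(x),q_1(Ax),\dots,q_r(Ax)\big).$$

*With at most $2K\max\{m,K\}$ relaxed calls and $3K+1$ applications of $A$ or $A^*$, one can deterministically find $\bar x\in\mathbb B(x_0,R)$ such that*

$$h(V(\bar x))\le h(V(z))+\frac{322\,GR}K\qquad\text{for all }z\in\mathbb B(x_0,R).$$

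*In particular, if $h=\max$ and $\Omega$ meets $\mathbb B(x_0,R)$, then no constraint is violated at $\bar x$ by more than $322\,GR/K$.*

*Proof* Take $X=\mathbb B(x_0,R)\times\mathbb B(Ax_0/L,R)$ and

$$f_i(x,y)=c_i(x),\qquad f_{t+j}(x,y)=q_j(Ly),\qquad B(x,y)=G\,(Ax/L-y).$$

Assumption (A2) holds with the constant $\sqrt2G$, and $(z,Az/L)\in X$. Both $A\bar x$ and $L\bar y$ belong to $\mathbb B(Ax_0,LR)$, where $q_j$ is $(G/L)$-Lipschitz. Thus (9) holds again. The relaxed version of Theorem 3.1, with radius $\sqrt2R$, completes the proof. □

Third, we recover the feature emphasized in [4,5], namely that no norm has to be known. We now work directly in $H_1$ with $f_i=c_i$ and $f_{t+j}=q_j\circ A$. A call to $f_{t+j}$ uses one call to $q_j$ and one application each of $A$ and $A^*$.

**Theorem 4.3** *Suppose that $\Omega\ne\emptyset$ and that all $\partial c_i$ and $\partial q_j$ are bounded on bounded sets. Let $R_*=d(x_0,\Omega)$, and let $G_*$ bound the subgradients of $f_1,\dots,f_m$ on $\mathbb B(x_0,2R_*)$. Given $\varepsilon>0$, put $\kappa=G_*R_*/\varepsilon$. There is a deterministic method, using none of $\|A\|$, $G_*$ and $R_*$, that stops at a point with $\max_if_i\le\varepsilon$ after $O(m+m\kappa+\kappa^2)$ relaxed calls. The implied constant is absolute.*

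*Proof* Call all functions at $x_0$, and stop if all values are at most $\varepsilon$. Otherwise choose $i$ with $f_i(x_0)>\varepsilon$ and let $g$ be the returned subgradient. Consistency implies $g\neq0$. Set $G=\|g\|$ and $R=f_i(x_0)/\|g\|$. Then $G\le G_*$ and $GR>\varepsilon$, and the subgradient inequality gives $R\le R_*$.

A *trial* runs the relaxed Algorithm 3.1 with

$$h=\max,\qquad B=0,\qquad X=\mathbb B(x_0,R),\qquad K=\lceil161\,GR/\varepsilon\rceil,$$

and then calls all functions at the output. If any call returns a subgradient of norm greater than $G$, abandon the trial and double $G$. Otherwise, stop if all final values are at most $\varepsilon$, and double $R$ if they are not. After each doubling, begin a new trial.

By Remark 3.1, a trial with $R\ge R_*$ that is not abandoned succeeds. So $R$ is doubled only when $R<R_*$, and all queries lie in $\mathbb B(x_0,2R_*)$. Consequently $G$ is doubled only when $G<G_*$. The ratio $GR/\varepsilon$ thus starts above $1$, doubles after each unsuccessful trial, and stays below $4\kappa$. A trial costs $O(mGR/\varepsilon+(GR/\varepsilon)^2)$ calls. Summing the two geometric series proves the bound. □

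## 5 Worst-Case Examples

In this section $H_1=H_2=H$ is infinite-dimensional, $A$ is the identity, $x_0=0$ and $m\ge2$. A deterministic method may choose its queries and its output as arbitrary functions of the earlier answers.

Fix an integer $k\ge1$ and put $\omega=R/\sqrt k$. Both examples use orthonormal vectors $e_1,\dots,e_k$, chosen while the method runs. We write

$$x^j=\langle x,e_j\rangle\quad(1\le j\le k),\qquad x^0=\omega,\qquad z=\omega\sum_{j=1}^ke_j ,$$

so that $\|z\|=R$. The first example adapts the argument by rounds of Woodworth and Srebro [12] to projections.

*Example 5.1* Consider a method that makes at most $k\lfloor m/2\rfloor$ projections. Add dummy queries if necessary, and divide the queries into $k$ consecutive rounds of length $\lfloor m/2\rfloor$. Let $N_j$ be the set of indices not queried in round $j$, so that $|N_j|\ge m/2$.

At the end of round $j$, choose $e_j$ orthogonal to the earlier vectors and to all points queried so far. Choose $e_k$ orthogonal to the output as well. Define

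$$U_j=\{x:x^j\ge x^{j-1}\},\qquad Z_i=\bigcap_{j:\,i\in N_j}U_j\quad(1\le i\le m),$$

where an empty intersection is $H$. The sets $Z_i$ play the roles of the $C_i$ and $Q_j$. During round $j$, a query to $Z_i$ is answered using only its half-spaces $U_l$ with $l<j$.

**Theorem 5.1** *In Example 5.1 all answers are the true projections, $z\in\bigcap_iZ_i$, and the output $\hat x$ satisfies*

$$\frac1m\sum_{i=1}^md(\hat x,Z_i)\ge\frac R{4k}.$$

*Proof* Let $u$ be the answer to a query of $Z_i$ at $y$ in round $j$. Then $u-y$ lies in the span of $e_1,\dots,e_{j-1}$, so $u^l=0$ for all $l\ge j$. Hence $u\in U_l$ for all $l>j$. Moreover $i\notin N_j$, so $u\in Z_i$. Since $u$ is the projection of $y$ onto a superset of $Z_i$, it equals $P_{Z_i}y$. Clearly $z$ belongs to every $U_j$.

Put $\nu_j=(\hat x^{j-1}-\hat x^j)_+$. Since $\hat x^0=\omega$ and $\hat x^k=0$, we have $\sum_j\nu_j\ge\omega$. For any $u\in Z_i$,

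$$\sum_{j:\,i\in N_j}\nu_j\le2\sum_{j=1}^k|\hat x^j-u^j|\le2\sqrt k\,\|\hat x-u\| .$$

Minimize over $u$ and average over $i$. The left side then is at least $\omega/2$, which proves the claim. □

The second example is the classical construction of Nemirovsky and Yudin [17]. Here a round may contain any finite number of relaxed calls, all chosen before any of them is answered.

*Example 5.2* Consider a method that uses at most $k-1$ rounds, and add empty rounds if necessary. Let

$$f_1=\dots=f_m=f,\qquad f(x)=G\max_{1\le l\le k}(\omega-x^l).$$

In round $j$, choose $e_j$ orthogonal to the earlier vectors and to all queries so far, including those of round $j$. Answer with the maximum over $l\le j$ and with $-Ge_l$ for an index $l\le j$ attaining it. Finally choose $e_k$ orthogonal to the earlier vectors, all queries and the output.

**Theorem 5.2** *In Example 5.2 all answers are valid, $f(z)=0$, and the output satisfies $f(\hat x)\ge GR/\sqrt k$.*

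*Proof* A point queried in round $j$ has $x^l=0$ for all $l\ge j$. The terms with $l>j$ therefore equal the term with $l=j$, and the answers are valid. The other two claims follow from $z^l=\omega$ and $\hat x^k=0$. □

**Corollary 5.1** *Let $H$ be infinite-dimensional, $m\ge2$ and $\kappa=GR/\varepsilon\ge8$. Fix a symmetric aggregator $h$. Consider deterministic methods that, for all convex $G$-Lipschitz $f_1,\dots,f_m$, return a point $\hat x$ with*

$$h(F(\hat x))\le\inf_{\mathbb B(x_0,R)}h\circ F+\varepsilon .$$

*Their optimal worst-case numbers of calls are those in Table 1, with absolute implied constants. The lower bounds already hold for consistent feasibility problems.*

**Table 1** Optimal deterministic numbers of calls

| Access to the constraints | Number of calls |
|---|---|
| Exact calls, any control | $\Theta(m\kappa)$ |
| Relaxed calls, any control | $\Theta(m\kappa+\kappa^2)$ |
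| Relaxed calls, all $m$ functions in each round | $\Theta(m\kappa^2)$ |

*Proof* The first two upper bounds follow from Theorem 3.1 with $B=0$ and $K=\lceil161\kappa\rceil$. The third is the usual bound of $O(\kappa^2)$ iterations for the subgradient method, applied to the convex $G$-Lipschitz function $h\circ F$.

Averaging over permutations gives $h(\tau)\ge h(0)+\frac1m\sum_i\tau_i$. Use Example 5.1 with $f_i=G\,d(\cdot,Z_i)$ and $k=\lceil\kappa/4\rceil-1$, so that $\kappa/8\le k<\kappa/4$. By (2), either kind of call can be answered from one projection at the query point. The error is at least $GR/(4k)>\varepsilon$. Hence more than $k\lfloor m/2\rfloor\ge m\kappa/24$ calls are necessary.

In Example 5.2 we have $h(F(x))=h(0)+f(x)$. Taking $k=\lceil\kappa^2\rceil-1$ shows that at least $\kappa^2-1$ rounds of relaxed calls are necessary. This gives the remaining lower bounds. □

*Remark 5.1* Each iteration of either relaxed method in [5] is one round in the sense of Example 5.2. The simultaneous method evaluates $t+r$ functions per iteration, and the cyclic method evaluates $r+1$. Whatever step sizes are chosen, their worst-case costs are therefore $\Omega((t+r)\kappa^2)$ and $\Omega(r\kappa^2)$, respectively.

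*Remark 5.2* A positive tolerance is essential for the improvement when the sets are known only through projections. In Example 5.1, replace $U_j$ by $\{x:x^j\ge x^{j-1}/2\}$. The answers remain valid by the same proof, and the intersection now contains $\mathbb B(z,\varrho)$ with $\varrho=R/\sqrt{5k}$. Every feasible point has $x^k\ge2^{-k}\omega>0$, whereas $\hat x^k=0$. Thus a deterministic method needs $\Omega(mR^2/\varrho^2)$ projections to find an exactly feasible point, even though the solution set contains a ball of radius $\varrho$.

## 6 Conclusions

We have determined the dimension-free deterministic oracle complexity of approximately satisfying $m$ convex constraints, for both exact and relaxed projections. In the relaxed case, a self-adaptive control saves a factor of order $\min\{m,\kappa\}$ over every simultaneous method in the worst case. The same algorithm handles every aggregator of the violations and allows inconsistent problems. Given a bound on the norm of the split operator, it needs only $O(\kappa)$ applications of that operator and its adjoint.

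The saving concerns oracle calls. Each pass of Algorithm 3.1 also performs $O(m)$ vector operations and solves the $m$-dimensional problem in Lemma 2.1. The constants have not been optimized, and we make no claim about practical running time. It remains open whether the same bounds can be attained with $O(1)$ vector operations per call, and what the optimal randomized complexity is for a general aggregator.

## References

1. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
2. Xu, H.K.: A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem. Inverse Probl. **22**, 2021–2034 (2006)
3. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
4. López, G., Martín-Márquez, V., Wang, F.H., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
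5. Wen, M., Peng, J., Tang, Y.: A cyclic and simultaneous iterative method for solving the multiple-sets split feasibility problem. J. Optim. Theory Appl. **166**, 844–860 (2015)
6. Nedić, A., Bertsekas, D.P.: Incremental subgradient methods for nondifferentiable optimization. SIAM J. Optim. **12**, 109–138 (2001)
7. Liu, Z., Zhou, Z.: Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In: International Conference on Machine Learning (2025). arXiv:2505.23056
8. Lan, G.: Gradient sliding for composite optimization. Math. Program. **159**, 201–235 (2016)
9. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021). arXiv:2105.01778
10. Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Stochastic bias-reduced gradient methods. In: Advances in Neural Information Processing Systems 34 (2021)
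11. Carmon, Y., Hausler, D.: Distributionally robust optimization via ball oracle acceleration. In: Advances in Neural Information Processing Systems 35 (2022)
12. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016). arXiv:1605.08003
13. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
14. Föllmer, H., Schied, A.: Convex measures of risk and trading constraints. Finance Stoch. **6**, 429–447 (2002)
15. Rakhlin, A., Sridharan, K.: Optimization, learning, and games with predictable sequences. In: Advances in Neural Information Processing Systems 26 (2013)
16. Zhang, M.R., Lucas, J., Hinton, G., Ba, J.: Lookahead optimizer: k steps forward, 1 step back. In: Advances in Neural Information Processing Systems 32 (2019)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
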